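# Multi-Environment POMDPs from One Unknown Noise Level: Exact Simulation and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-environment POMDP (ME-POMDP) is a finite set of POMDPs on which one policy must perform well in the worst case. Bovy et al. move the differences between environments from the transitions to the observations, but need a separate reward function for each environment. We determine what a single reward function can achieve when steps and observations may be appended.

First, every ME-POMDP with $n$ environments is simulated by a polynomial-size model whose only unknown is the error probability of a binary symmetric sensor. The simulation preserves the worst-case value of every policy exactly and reads the sensor $n$ times. Any $n$ distinct error probabilities below $1/2$ suffice, as do any $n$ invertible confusion matrices that are not output relabelings of one another.

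Second, for binary symmetric sensors with error probabilities at most $1/2$, we show that $n$ readings are necessary. With $L\ge Cn$ readings, for an absolute constant $C$, and the best choice of error probabilities, the worst-case growth of the rewards is $\exp(\Theta(n^2/L))$, up to factors polynomial in $L$.

Finally, every finite family of sensors either has one prior that is least favorable for all dynamics and rewards, or simulates all two-environment ME-POMDPs. For pairwise inequivalent sensors that can each produce every output, an explicit criterion decides which case holds.

## 1 Introduction

Partially observable Markov decision processes (POMDPs) [10] describe an agent that acts on noisy information about its state. When the model is itself in doubt, one can list the candidates and maximize the worst expected reward among them. The result is a *multi-environment POMDP* (ME-POMDP) [2].

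Bovy et al. [2] ask which parts of the model have to vary. Their Theorem 4 makes all environments share their transitions, using exponentially many states and environment-dependent rewards. Their Proposition 1 shows that the rewards cannot also be shared if the observation and action spaces stay the same. We study how far the reduction can be pushed without that restriction.

A very mild form of model uncertainty is to know everything except how often one binary sensor errs. A noisier sensor is less informative [1], so one might expect that planning for the highest error probability is enough. The following example shows otherwise.

**Example 1.** Two hidden fair bits are read through a sensor with error probability $p\in\{0,1/4\}$. The agent then names two bits. It earns $0$ if both are right, $1$ if exactly one is wrong, and $-4$ if both are wrong. Its expected reward depends on how many readings it flips before answering.

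| | no flips | one flip | two flips |
|---|---|---|---|
| $p=1/4$ | $1/8$ | $-1/8$ | $-15/8$ |
| $p=0$ | $0$ | $1$ | $-4$ |

The optimal policy for the noisy sensor earns less when the sensor is perfect. The robust value is $1/10$, which is below the optimal value of either environment.

We show that this effect can encode arbitrary discrete model uncertainty.

**Contributions**

1. **Exact simulation by one uncertain sensor.** Take any $n$ sensors that have linearly independent columns and are not output relabelings of one another. Every ME-POMDP with $n$ environments reduces to a model in which only the choice among these sensors is unknown. The reduction has polynomial size and uses $n$ readings (Theorem 1).

2. **Matching lower bounds.** For binary symmetric sensors with error probabilities at most $1/2$, no construction can use $n-1$ readings, whatever its size or rewards (Theorem 2). We also determine how further readings reduce the rewards. For polynomially bounded rewards and the best choice of error probabilities, $\Theta(n^2/\log n)$ readings are necessary and sufficient (Theorem 3).

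3. **A dichotomy for sensor families.** Every finite family either reduces robust planning to a POMDP with a fixed prior, or simulates all two-environment models (Theorem 4). Under two nondegeneracy assumptions, we characterize the first case (Theorem 5). It requires a least informative sensor, and it requires the information carried by each relevant output to be the same for all sensors.

## 2 Related Work

The closest work is [2] and its sequel [3]. Brice et al. [4] show that finite-horizon planning in ME-POMDPs is PSPACE-complete. The sequel [3] studies models in which only the observation function varies. It proves PSPACE-hardness for uncertain state labelings and for uncertain state-dependent revelation probabilities. The second proof makes the environment matter by asking the agent to identify a hidden coin, and our tests use the same basic device. These are reductions from QSAT with observation functions designed for the purpose. We preserve the value of every policy of a given ME-POMDP, and our sensors may be prescribed in advance.

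Proposition 6.3 of [3], building on Chen and Liew [5], shows that the worst environment suffices when the state is revealed with an unknown, state-independent probability. Theorem 5 extends this result and gives a converse. Kraske et al. [11] study how a given policy responds to perturbed observations. Morris and Shin [13] study the value of an experiment to a decision maker who may misinterpret it.

Our construction borrows from mechanism design. Crémer and McLean [6] use a rank condition to build side bets that cost a truthful agent nothing and penalize lies. Fu et al. [8] extend this to an unknown distribution from a finite set, using samples and the linear independence of tensor powers. Their designer sees the samples directly. In our setting every sample passes through the agent, who can imitate a noisier sensor.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\Delta(X)$ for the distributions on $X$, and $\delta_x$ for a Dirac distribution.

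An ME-POMDP $\mathcal M$ has finite sets $S,A,Z$ of states, actions and observations, a discount factor $\gamma$, and a horizon $H$, with $\gamma<1$ if $H=\infty$. Each environment $i\in[n]$ has transitions $T_i$, observations $O_i$, rewards $R_i$ and an initial distribution $b_i$. A policy is a map $\pi\colon(A\times Z)^*\to\Delta(A)$.

The *return* of a path is $\sum_{t\le H}\gamma^{t-1}r_t$, and $V_i^\pi$ is its expectation in environment $i$. The *robust value* of $\pi$ is $V^\pi_{\mathcal M}=\min_iV_i^\pi$, and $V^*_{\mathcal M}=\max_\pi V^\pi_{\mathcal M}$. We measure the scale of the rewards by
$$\|\mathcal M\|=\max_{i,s,a}|R_i(s,a)|\cdot\sum_{t\le H}\gamma^{t-1}.$$
Finite horizons are written in unary.

The *Bayes value* at a prior $\lambda\in\Delta([n])$ is $h_{\mathcal M}(\lambda)=\max_\pi\sum_i\lambda_iV_i^\pi$. For finite $H$, Kuhn's theorem [12] shows that the *payoff vectors* $(V_i^\pi)_i$ form a polytope whose vertices come from deterministic policies. Hence $h_{\mathcal M}$ is piecewise linear and convex, and the minimax theorem gives $V^*_{\mathcal M}=\min_\lambda h_{\mathcal M}(\lambda)$. A minimizer is a *least favorable prior*.

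A *sensor* with finite input set $X$ and output set $Y$ is a row-stochastic $X\times Y$ matrix $W$. The *binary symmetric sensor* with error probability $p$ flips its input bit with probability $p$. A sensor $W'$ is a *garbling* of $W$ if $W'=WG$ for a row-stochastic $G$. Two sensors are *equivalent* if each is a garbling of the other.

Blackwell's theorem [1] states that $W'$ is a garbling of $W$ if and only if, for every finite nonempty $\Gamma\subset\mathbb R^X$,
$$\sum_y\max_{\alpha\in\Gamma}\langle\alpha,W'(\cdot,y)\rangle\le\sum_y\max_{\alpha\in\Gamma}\langle\alpha,W(\cdot,y)\rangle .$$

## 4 Sensor Models and Reductions

### 4.1 Sensor Models

We consider models in which one sensor is the only uncertain component.

**Definition 1 ($\mathcal W$-model).** Let $\mathcal W=(W_1,\dots,W_m)$ be a family of distinct sensors from $X$ to $Y$. A *$\mathcal W$-model* is an ME-POMDP whose $m$ environments share their transitions, rewards and initial distribution, and whose states are of two kinds.

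- Entering an *ordinary* state produces an observation outside $Y$, with the same law in all environments.
- A *sensing* state has an input $x\in X$. Entering it in environment $i$ produces a *reading* $y\sim W_i(x,\cdot)$.

The model *uses $L$ readings* if every path enters a sensing state at most $L$ times.

**Definition 2 (Simulation).** Let $\hat{\mathcal M}$ have the same actions as $\mathcal M$, an observation set containing $Z$, and a finite horizon if $\mathcal M$ has one. A policy $\sigma$ of $\hat{\mathcal M}$ *extends* a policy $\pi$ of $\mathcal M$ if they agree on all histories in $(A\times Z)^*$ of length less than $H$. We say that $\hat{\mathcal M}$ *simulates* $\mathcal M$ if
$$V^\pi_{\mathcal M}=\max_{\sigma\text{ extends }\pi}V^\sigma_{\hat{\mathcal M}}\qquad\text{for every }\pi .$$

The two models then have the same optimal value, and every $\varepsilon$-optimal policy of $\hat{\mathcal M}$ restricts to an $\varepsilon$-optimal policy of $\mathcal M$.

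**Theorem 1.** *Let $\mathcal W=(W_1,\dots,W_n)$ be distinct sensors such that $W_n$ has linearly independent columns and no other $W_i$ is a garbling of $W_n$. Then every ME-POMDP with $n$ environments is simulated by a polynomial-size $\mathcal W$-model that uses $n$ readings. For rational data, this model can be computed in polynomial time.*

After reordering, the hypothesis holds whenever all sensors have independent columns and no two differ by a permutation of the outputs. Indeed, $W=W'G$ and $W'=WG'$ then imply $G'G=I$, so $G$ is a permutation matrix. Garbling is therefore a partial order on the family, and we take a minimal element as $W_n$. In particular, the theorem covers any $n$ distinct error probabilities in $[0,1/2)$, however close together.

Theorem 1 is consistent with Proposition 1 of [2], which allows only one observation. Our added observations are informative. They follow the last simulated action, so they do not obstruct the translation of policies.

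### 4.2 Selectors

We cannot simply assign one sensor to each environment, because a better sensor never has a lower optimal value. Instead, we represent each environment by a *prior* over the sensors. Call a finite-horizon undiscounted $\mathcal W$-model a *test*.

**Definition 3 (Selector).** Tests with Bayes values $f_1,\dots,f_n$ form an *$n$-selector* if $f_k\ge0$ and $\sum_kf_k\ge1$ at all priors, and there are priors $\lambda^1,\dots,\lambda^n$ with $f_k(\lambda^j)=\mathbf 1[j=k]$.

For nonnegative $v_1,\dots,v_n$, this definition gives
$$\min_\lambda\sum_kv_kf_k(\lambda)=\min_kv_k. \tag{1}$$

Let the *guessing game* $\mathcal G_n$ have one state, one observation, horizon $1$, actions $[n]$, and rewards $R_k(a)=\mathbf 1[a=k]$. Its unique optimal action distribution is uniform. Up to an affine change of rewards, $\mathcal G_2$ is the example in Proposition 1 of [2].

**Lemma 1.**

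*(a) Suppose $\mathcal W$ has an $n$-selector whose tests use $L$ readings and have returns in $[-K,K]$. Then every ME-POMDP $\mathcal M$ with $n$ environments is simulated by a $\mathcal W$-model that uses $L$ readings. Its size is polynomial in the sizes of $\mathcal M$ and the tests, and its returns have absolute value at most $(4nK+1)\|\mathcal M\|$.*

*(b) If a $\mathcal W$-model simulates $\mathcal G_n$, then fixing its first action to $k=1,\dots,n$ gives an $n$-selector.*

To prove Theorem 1, we build a selector that asks the agent to repeat its readings. Comparing truthful reports with the hidden inputs gives unbiased estimates of which sensor is in use. We enforce truthfulness with a penalty whose expectation is zero for a truthful agent under every sensor, and positive for a lying agent under $W_n$. Lying may still pay under a better sensor, so we place all the priors $\lambda^j$ near $\delta_n$. The proofs are in Appendix A.1.

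## 5 Lower Bounds for Binary Symmetric Sensors

A finite-horizon model with $m$ environments has an optimal policy that mixes at most $m$ deterministic policies [3, Proposition 5.3]. Simulating $\mathcal G_n$ therefore takes at least $n$ sensors. The number of readings limits randomization in the same way.

**Theorem 2.** *Let $\mathcal W$ be any finite family of binary symmetric sensors with error probabilities in $[0,1/2]$. Every finite-horizon $\mathcal W$-model that uses $L\ge1$ readings has an optimal policy that mixes at most $L$ deterministic policies. Consequently, for $n\ge2$, no $\mathcal W$-model simulates $\mathcal G_n$ with $n-1$ readings.*

The consequence holds even if, as in Proposition 1 of [2], we only require optimal policies to restrict to optimal policies. Counting dimensions gives a bound of $L+1$ deterministic policies. The exact bound $L$ also uses the agent's ability to add noise to its own readings.

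The rewards in Theorem 1 have polynomially many bits but may be exponentially large. This is unavoidable with $n$ readings.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for all $n\ge2$.*

*(a) Let $\mathcal W$ be any finite family of binary symmetric sensors. If a $\mathcal W$-model with $L\ge1$ readings and returns in $[-K,K]$ simulates $\mathcal G_n$, then*
$$K\ge\frac1{2nL}\exp\frac{(n-1)^2}{2L}.$$

*(b) There is a family $\mathcal W$ of $n$ binary symmetric sensors, with error probabilities below $1/2$, that has the following property. For every $L\ge Cn$, every ME-POMDP $\mathcal M$ with $n$ environments is simulated by a $\mathcal W$-model with $L$ readings and returns of absolute value at most*
$$L^C\exp(Cn^2/L)\,\|\mathcal M\|.$$
*The size of this model is polynomial in $L$ and the size of $\mathcal M$.*

Since $\|\mathcal G_n\|=1$, the two parts match. In particular, a growth factor polynomial in $n$ requires $\Omega(n^2/\log n)$ readings, and $O(n^2/\log n)$ readings achieve it. The proofs are in Appendix A.2.

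## 6 When Sensor Uncertainty Collapses

We now allow arbitrary sensors. A family $\mathcal W$ *collapses* if one prior is least favorable for every finite-horizon $\mathcal W$-model. The robust value is then always the value of the POMDP that draws its sensor from this prior.

**Theorem 4.** *For every finite family $\mathcal W$, exactly one of the following holds.*

1. *$\mathcal W$ collapses.*
2. *Every ME-POMDP with two environments is simulated by a $\mathcal W$-model.*

*In the second case, the number of readings depends only on $\mathcal W$, and for fixed $\mathcal W$ the simulation has polynomial size.*

To decide between the cases, fix $j$ and group the outputs whose columns in $W_j$ are proportional. Let $\bar W_i$ be obtained from $W_i$ by adding the columns within each group. Call $W_j$ *safe* if, for every $i$:

- **(S1)** $\bar W_j$ is a garbling of $\bar W_i$.
- **(S2)** Each column of $\bar W_i$ is a multiple of the corresponding column of $\bar W_j$.

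Condition (S2) allows the sensor to affect how often a grouped output occurs, but not the posterior that this output induces.

**Theorem 5.** *Suppose that no sensor in $\mathcal W$ has a zero column and no two sensors are equivalent. Then $\mathcal W$ collapses if and only if it contains a safe sensor $W_j$. In that case, every finite-horizon $\mathcal W$-model has a deterministic policy that is optimal for $W_j$ and earns at least as much under every other sensor.*

Safety can be checked by linear programming. Sensors that reveal their input with an unknown probability in $(0,1)$, and otherwise output a blank, satisfy the criterion. This is the family in [3, Proposition 6.3]. Unknown error probabilities below $1/2$ satisfy (S1) but violate (S2).

The assumption of inequivalence cannot be dropped. For the error probabilities $\{0,1\}$, flipping all readings exchanges the environments. The uniform prior is therefore always least favorable, although neither sensor is safe. The proofs are in Appendix A.3.

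## 7 Conclusion

Once steps and observations may be appended, the uncertainty in any ME-POMDP can be moved into the error probability of one binary sensor. For error probabilities at most $1/2$, simulating all models with $n$ environments takes exactly $n$ readings. Among nondegenerate families, one can always plan for a fixed worst sensor precisely when that sensor is safe. Determining how many environments an arbitrary non-collapsing family can simulate remains open.

**Limitations** Our simulations preserve robust values, not the values of individual environments. They enlarge the observation set and the rewards, and they lengthen a finite horizon or raise the discount factor. Theorems 2 and 3(a) concern binary symmetric sensors and translation of policies by restriction. Other sensors may need fewer readings.

## A Complete Proofs

### A.1 Proofs from Section 4

**Proof of Lemma 1(a).** If $|A|=1$, a model that pays a constant simulates $\mathcal M$. Otherwise, we make the tests use the action set $A$ by spelling each of their actions over several steps with dummy observations. Unused words count as a fixed action. We also give each test a clock and a final zero-reward sink, and rename observations so that the tests use none from $Z$. These changes preserve the polytope $Q_k$ of payoff vectors of test $k$.

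Subtract the smallest reward $c$ from all rewards of $\mathcal M$, and let the new model pay $c\sum_{t\le H}\gamma^{t-1}$ in its first step. We may thus assume $R_k\ge0$.

The new discount factor is $\hat\gamma=1$ for finite $H$, and $\hat\gamma=(1+\gamma)/2$ otherwise. Let $\tau$ be an independent random time with
$$\Pr[\tau=t]=\frac{(\gamma/\hat\gamma)^{t-1}}N\quad(1\le t\le H),\qquad N=\sum_{t\le H}(\gamma/\hat\gamma)^{t-1}\le2\sum_{t\le H}\gamma^{t-1}.$$
For finite $H$, a clock implements $\tau$. For infinite $H$, it is geometric and needs no clock.

The model $\hat{\mathcal M}$ secretly draws $k\in[n]$ uniformly. It runs environment $k$ of $\mathcal M$ on ordinary states, without paying its rewards. After action $a_\tau$ in state $s_\tau$, it announces $k$ through a new observation and starts test $k$. The reward in step $u$ of the test is multiplied by
$$nN\,R_k(s_\tau,a_\tau)\,\hat\gamma^{-u}.$$
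A finite horizon is extended so that every test finishes. The bounds on size, readings and returns follow directly, since the shift at most doubles the largest absolute reward.

Fix $\pi$. Under any extension of $\pi$, the play before the test has the same law for every sensor. Conditional on that play, the agent follows some policy in test $k$. It obtains a vector in $Q_k$, with the nonnegative weight $nN\hat\gamma^{\tau-1}R_k(s_\tau,a_\tau)$. The total expected weight on test $k$ is
$$\frac1n\sum_{t\le H}\Pr[\tau=t]\,nN\hat\gamma^{t-1}\,\mathbb E^\pi_k[R_k(s_t,a_t)]=V_k^\pi .$$
By convexity, the payoff vector of the extension lies in $\sum_kV_k^\pi Q_k$. Every point of this set is attained, because the agent can choose one policy for each test. The minimax theorem and (1) give
$$\max_{\sigma\text{ extends }\pi}V^\sigma_{\hat{\mathcal M}}=\min_\lambda\sum_kV_k^\pi f_k(\lambda)=\min_kV_k^\pi.\qquad\square$$

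**Proof of Lemma 1(b).** Fix the first action to $k$ and fold the discount into the rewards. This gives a test, with payoff polytope $Q_k$ and Bayes value $f_k$. The extensions of an action distribution $\pi$ have payoff vectors $\sum_k\pi_kQ_k$. Hence
$$\min_\lambda\sum_k\pi_kf_k(\lambda)=\min_k\pi_k ,$$
and by scaling this holds for all nonnegative vectors $\pi$. Dirac distributions give $f_k\ge0$, and the uniform distribution gives $\sum_kf_k\ge1$.

Fix $j$. Choose a positive $\pi$ whose unique smallest entry is $\pi_j$, and let $\lambda^j$ attain the minimum for $\pi$. The linear function $\pi'\mapsto\sum_k\pi'_kf_k(\lambda^j)-\pi'_j$ is nonnegative near $\pi$ and zero at $\pi$. It is therefore identically zero, so $f_k(\lambda^j)=\mathbf 1[j=k]$. $\square$

**Reporting tests.** Let $r\colon X^L\times Y^L\to\mathbb R$. In the *reporting test* for $r$, the agent may first opt out and receive $0$. Otherwise there are $L$ rounds. Round $t$ draws a hidden uniform input $x_t$, shows a reading $y_t$ of it, and asks for a report $a_t\in Y$. The agent receives no other information. The final payment has conditional expectation $r(x,a)$.

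Define the $Y^L\times Y^L$ matrix
$$[r]_i(y,a)=|X|^{-L}\sum_{x\in X^L}r(x,a)\prod_{t=1}^LW_i(x_t,y_t).$$
A deterministic reporting rule $y\mapsto a(y)$ earns $\sum_y[r]_i(y,a(y))$ under sensor $i$. Truthful reporting earns $\operatorname{tr}[r]_i$. If $r$ is a product of one-round functions, then $[r]_i$ is the Kronecker product of their matrices.

**Lemma 2.** *Let $\mathcal W$ have $n$ sensors, and let $\omega>0$ bound the probability of every string $y\in Y^L$ under every sensor. Suppose that $P,E_1,\dots,E_n\colon X^L\times Y^L\to[-B,B]$, with $B\ge1$, satisfy*
$$\operatorname{tr}[E_k]_i=\mathbf 1[i=k],\qquad\operatorname{tr}[P]_i=0,\qquad[P]_n(y,a)-[P]_n(y,y)\ge\omega \tag{2}$$
*for all $i,k$ and all $a\ne y$. Then there are linear combinations $r_1,\dots,r_n$ of these functions, with $|r_k|\le30nB^3$, whose reporting tests form an $n$-selector.*

**Proof.** Put $\eta=1/(6B)$ and $\lambda^j=(1-\eta)\delta_n+\eta\delta_j$. Define affine functions
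$$\beta_k(\lambda)=\lambda_k/\eta\quad(k<n),\qquad\beta_n=1-\sum_{k<n}\beta_k .$$
Then $\beta_k(\lambda^j)=\mathbf 1[j=k]$ and $|\beta_k(\delta_i)|\le6B$. Set
$$r_k=\sum_i\beta_k(\delta_i)E_i-24nB^2P .$$
The sum has absolute value at most $6nB^2$, which gives the bound on $r_k$.

By (2), truthful reporting earns $\beta_k(\lambda)$ under every prior $\lambda$. The Bayes values therefore satisfy $f_k\ge\max(0,\beta_k)$, and so $\sum_kf_k\ge1$.

Under $\lambda^j$, consider reporting $a\ne y$ instead of $y$ on the string $y$. This raises the expectation of $P$ by at least
$$(1-\eta)\omega-2\eta B\omega\ge\omega/2,$$
and so costs at least $12nB^2\omega$. It raises the expectation of the sum in $r_k$ by at most $12nB^2\omega$. Truthful reporting is thus an optimal reporting rule, and
$$f_k(\lambda^j)=\max(0,\beta_k(\lambda^j))=\mathbf 1[j=k].\qquad\square$$

**Proof of Theorem 1.** We verify (2) with $L=n$ and $\omega=1$, starting from functions on $X\times Y$.

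Since $W_n$ has independent columns, there is a function $\ell_0$ with
$$[\ell_0]_n(y,a)=\mathbf 1[a\ne y].$$
This is a side bet of the kind used in [6]. Note that $\operatorname{tr}[\ell_0]_n=0$.

Let $i<n$. If $W_i=W_nG$ for a nonnegative matrix $G$, then $W_nG\mathbf 1=\mathbf 1=W_n\mathbf 1$. Independence of the columns gives $G\mathbf 1=\mathbf 1$, so $W_i$ would be a garbling of $W_n$. Hence no such $G$ exists, and Farkas' lemma gives a function $\ell$ with $[\ell]_n\ge0$ entrywise and $\operatorname{tr}[\ell]_i<0$.

Add to $\ell$ the positive constant that makes this trace zero. All entries of $[\ell]_n$ become positive, because $W_n$ has no zero column. After scaling, we obtain $\ell_i$ with
$$[\ell_i]_n\ge1\text{ entrywise},\qquad\operatorname{tr}[\ell_i]_i=0 .$$

Define the penalty by summing over cyclic shifts:
$$P(x,a)=\sum_{s=1}^n\prod_{t=1}^n\ell_{(t-s)\bmod n}(x_t,a_t).$$
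Then $\operatorname{tr}[P]_i=n\prod_{k=0}^{n-1}\operatorname{tr}[\ell_k]_i$. The factor $k=i$ vanishes if $i<n$, and the factor $k=0$ vanishes if $i=n$. In $[P]_n(y,a)$, term $s$ is zero if $a_s=y_s$ and at least $1$ otherwise. Thus $P$ satisfies (2).

Two distinct stochastic matrices are linearly independent. For $k\ne t$, we can therefore choose $d_{kt}$ with $\operatorname{tr}[d_{kt}]_k=1$ and $\operatorname{tr}[d_{kt}]_t=0$. Put $d_{kk}\equiv1$ and
$$E_k(x,a)=\prod_{t=1}^nd_{kt}(x_t,a_t).$$
Then $\operatorname{tr}[E_k]_i=\mathbf 1[i=k]$, so Lemma 2 gives a selector.

It remains to bound its size. Let $\Lambda\ge1$ bound the absolute values of all $\ell_i$ and $d_{kt}$, and take $B=n\Lambda^n$. Each $r_k$ is a linear combination of $2n$ products. Its test secretly picks one of them uniformly, say $c\prod_tg_t(x_t,a_t)$, and stores a sign, initially $+1$. After report $t$, it multiplies this sign by a fresh random sign of mean $g_t(x_t,a_t)/\Lambda$. It finally pays $2nc\Lambda^n$ times the stored sign.

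This payment has conditional expectation $r_k(x,a)$, and the test has $O(n^2|X|)$ states. The functions $\ell_i$ and $d_{kt}$ solve polynomial-size linear programs, so for rational data all numbers are computable in polynomial time. Lemma 1(a) completes the proof. $\square$

### A.2 Proofs from Section 5

Consider a model that uses $L$ readings of a binary symmetric sensor. Draw the error bits $e\in\{0,1\}^L$ in advance. Conditional on $e$, the expected return $c_e$ of a policy does not depend on the error probability $p$. The value of the policy is therefore
$$\sum_{e\in\{0,1\}^L}c_e\,p^{|e|}(1-p)^{L-|e|}. \tag{3}$$

**Proof of Theorem 2.** Put $\theta=1-2p$, so that the sensors have distinct parameters $\theta_i\in[0,1]$. By (3), the value of each policy is a polynomial in $\theta$ of degree at most $L$. These polynomials form a polytope $Q$ in a space of dimension $L+1$. Its vertices come from deterministic policies.

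The agent can flip each reading independently with probability $(1-\rho)/2$ before using it. Hence
$$f\in Q,\ \rho\in[0,1]\quad\Longrightarrow\quad(\theta\mapsto f(\rho\theta))\in Q. \tag{4}$$

Let $v$ be the optimal robust value, and let $g$ be a vertex of the polytope of optimal polynomials,
$$\{f\in Q: f(\theta_i)\ge v\text{ for all }i\}.$$
Let $F$ be the face of $Q$ containing $g$ in its relative interior, and let $U$ be the linear space of directions of $F$. If $\dim U\le L-1$, Carathéodory's theorem writes $g$ as a mixture of at most $L$ vertices of $Q$, and we are done. Assume $\dim U\ge L$.

Let $I=\{i:g(\theta_i)=v\}$, and suppose $|I|\le L$. Then some nonzero $q\in U$ takes a common value at all $\theta_i$ with $i\in I$, since this imposes at most $L-1$ linear conditions. If the common value is nonzero, one of $g\pm\varepsilon q$ has robust value above $v$ for small $\varepsilon>0$. If it is zero, both are optimal and $g$ is not a vertex. Both cases are impossible. Thus $|I|\ge L+1$, and $g$ is the constant polynomial $v$.

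Let $\lambda$ be a least favorable prior, and define the linear functionals
$$J(f)=\sum_i\lambda_if(\theta_i),\qquad D(f)=\sum_i\lambda_i\theta_if'(\theta_i).$$
We have $J\le v$ on $Q$ and $J(g)=v$. Since $g$ is relatively interior in $F$, it follows that $J=v$ on $F$ and $J=0$ on $U$.

For $f\in F$, property (4) shows that $\rho\mapsto\sum_i\lambda_if(\rho\theta_i)$ is maximized over $[0,1]$ at $\rho=1$. Hence $D(f)\ge0$. As $D(g)=0$, the functional $D$ vanishes on $F$, and so on $U$.

The constant polynomial $1$ lies outside $U$, because $J(1)=1$. Together with $U$, it therefore spans all polynomials of degree at most $L$. Since $D(1)=0$, we conclude that $D=0$. Taking $f(\theta)=\theta$ gives $\sum_i\lambda_i\theta_i=0$.

Thus $\lambda$ is concentrated on $\theta=0$, and $v$ is the optimal value when the readings are independent fair bits. The agent can generate such bits itself and ignore the values of the readings. Fixing its random choices optimally gives one deterministic policy that earns at least $v$ under every sensor. This proves the first claim.

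A mixture of at most $n-1$ deterministic policies cannot start with a uniform action in $[n]$. This proves the second claim. $\square$

**Proof of Theorem 3(a).** Take $f_k$ and $\lambda^j$ from Lemma 1(b). Choose an optimal extension of the uniform policy, and let $g_k(p)$ be its value conditional on the first action being $k$. The extension has robust value $1/n$, so $\sum_kg_k(p_i)\ge1$ for every sensor $i$. On the other hand,
$$\sum_i\lambda^j_i\,g_k(p_i)\le f_k(\lambda^j)=\mathbf 1[j=k]. \tag{5}$$
Summing over $k$ shows that equality holds throughout (5).

For $g=\sum_ku_kg_k$ with real coefficients $u_k$, write
$$G(\varphi)=g(\sin^2(\varphi/2))=\sum_{|m|\le L}a_me^{\mathrm im\varphi},\qquad a_m=a_{-m}\in\mathbb R.$$
Choose $u$ with $\max_k|u_k|=1$ and $a_0=\dots=a_{n-2}=0$. This is possible because there are only $n-1$ linear conditions. Equality in (5) gives $\sum_i\lambda^j_ig(p_i)=u_j$, so $|G|\ge1$ at some real point.

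The polynomial $g$ has the form (3) with $|c_e|\le nK$. For complex $\varphi$ with imaginary part $\pm s$,
$$|G(\varphi)|\le nK\bigl(|\sin(\varphi/2)|^2+|\cos(\varphi/2)|^2\bigr)^L=nK(\cosh s)^L\le nKe^{Ls^2/2}.$$
Shifting the contour in the Fourier integral gives $|a_m|\le nKe^{Ls^2/2-|m|s}$ for all $s\ge0$. With $s=|m|/L$, this becomes $|a_m|\le nKe^{-m^2/(2L)}$. Therefore
$$1\le\sum_{n-1\le|m|\le L}|a_m|\le2nLK\,e^{-(n-1)^2/(2L)}.\qquad\square$$

For part (b), we need unbiased estimators of moderate size. Bounds of the following kind are known, see [14]. We include a proof through the spectrum of the Bernstein–Durrmeyer operator [7].

**Lemma 3.** *Let $q$ be a polynomial of degree at most $m\le l/2$ with $|q|\le1$ on $[0,1]$. There is a function $u\colon\{0,\dots,l\}\to\mathbb R$ with $|u|\le\sqrt{l+1}\,e^{m(m+1)/l}$ such that $\mathbb E\,u(D)=q(p)$ for every $p\in[0,1]$ and $D\sim\mathrm{Bin}(l,p)$.*

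**Proof.** Let $p$ be uniform on $[0,1]$, so that $D$ is uniform on $\{0,\dots,l\}$. The operators $\Phi u=\mathbb E[u(D)\mid p]$ and $\Phi^*f=\mathbb E[f(p)\mid D]$ are adjoint. The moments of the beta distribution give
$$\Phi^*p^j=\prod_{i=1}^j\frac{D+i}{l+1+i}.$$
Also, $\Phi$ maps a monic polynomial of degree $j$ in $D$ to a polynomial of degree $j$ in $p$ with leading coefficient $l(l-1)\cdots(l-j+1)$. On polynomials of degree at most $m$, the self-adjoint operator $\Phi\Phi^*$ is thus triangular. Its least eigenvalue is
$$\mu=\prod_{i=1}^m\frac{l+1-i}{l+1+i}\ge\prod_{i=1}^me^{-4i/l}=e^{-2m(m+1)/l}.$$
Put $u=\Phi^*(\Phi\Phi^*)^{-1}q$. Then $\Phi u=q$, and
$$\frac1{l+1}\sum_{d=0}^lu(d)^2=\langle q,(\Phi\Phi^*)^{-1}q\rangle\le1/\mu.\qquad\square$$

**Proof of Theorem 3(b).** Put $m=5n$. Define $\varphi_k=2\pi k/(2m+1)$ for $k<n$, and $\varphi_n=4\pi n/(2m+1)$. The error probabilities are $p_k=\sin^2(\varphi_k/2)$. They are distinct and satisfy
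$$p_k\le0.1\quad(k<n),\qquad0.3\le p_n\le0.35 .$$

Let $\psi(\varphi)=(2m+1)^{-1}\sum_{|j|\le m}e^{\mathrm ij\varphi}$. The even function $\psi(\varphi-\varphi_k)+\psi(\varphi+\varphi_k)$ is a polynomial $q_k$ of degree at most $m$ in $\sin^2(\varphi/2)$. It satisfies $q_k(p_i)=\mathbf 1[i=k]$, and $|q_k|\le2$ on $[0,1]$.

Use two blocks of $l=\lfloor L/2\rfloor$ readings. For large $C$ we have $l\ge2m$. Let $D$ and $D'$ count the disagreements between inputs and reports in the two blocks. Lemma 3 gives functions $E_k$ of $D$ with
$$\operatorname{tr}[E_k]_i=\mathbf 1[i=k],\qquad|E_k|\le B_0:=2\sqrt{l+1}\,e^{30n^2/l}.$$

Let $\chi=\mathbf 1[D'\le l/5]$. For $k<n$, Markov's inequality gives $\kappa_k:=\operatorname{tr}[\chi]_k\ge1/2$. Define
$$P=10(D+D'-2lp_n)+20l\sum_{k<n}\frac{p_n-p_k}{\kappa_k}E_k\chi .$$
Under truthful reporting the blocks are independent, so
$$\operatorname{tr}[P]_i=20l(p_i-p_n)+20l(p_n-p_i)=0\qquad\text{for every }i.$$

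Every string $y$ has probability $\omega=2^{-2l}$ under every sensor. Condition on $y$ under sensor $n$, and fix a report that differs from $y$ in $d$ places. The disagreements with the input are independent, and each has probability $p_n$ or $1-p_n$.

The first term of $P$ has conditional mean $10d(1-2p_n)$. This is $0$ for $d=0$ and at least $3$ otherwise. Hoeffding's inequality gives $\mathbb E\chi\le e^{-l/50}$. The conditional mean of the second term therefore has absolute value at most
$$20l\,nB_0\,e^{-l/50},$$
which is at most $1$ when $L\ge Cn$ and $C$ is large. A false report thus raises the conditional mean of $P$ by at least $1$.

This proves (2) with $B=20l(1+nB_0)$. The reporting tests store only the round, the current input, $D$ and $D'$, and they pay $r_k$ exactly. Lemmas 2 and 1(a) give a simulation of the stated size. Its returns have absolute value at most $(120n^2B^3+1)\|\mathcal M\|$, which is at most $L^Ce^{Cn^2/L}\|\mathcal M\|$ for large $C$. $\square$

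### A.3 Proofs from Section 6

**Proof of Theorem 4.** Let $\mathcal H$ be the set of Bayes values of tests. A finite-horizon discount can be folded into the rewards, so $\mathcal W$ collapses exactly when the functions in $\mathcal H$ have a common minimizer.

The set $\mathcal H$ contains the constants and is closed under positive scaling. It is closed under sums, since a public coin can select one of two tests with doubled rewards. It is closed under maxima, since the agent can select the test.

Suppose every two functions in $\mathcal H$ have a common minimizer. Then $\operatorname{argmin}(f+g)=\operatorname{argmin}f\cap\operatorname{argmin}g$ for all $f,g\in\mathcal H$. By induction, every finite subset of $\mathcal H$ has a common minimizer. By compactness, $\mathcal W$ collapses.

If $\mathcal W$ does not collapse, there are therefore $f,g\in\mathcal H$ without a common minimizer. Consider the polyhedron
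$$\{(s,t):s\ge f(\lambda)\text{ and }t\ge g(\lambda)\text{ for some prior }\lambda\}.$$
Its recession cone is $\mathbb R^2_{\ge0}$, and each vertex has the form $(f(\lambda),g(\lambda))$. A unique vertex would give a common minimizer. Hence there are adjacent vertices $(s_j,t_j)=(f(\lambda^j),g(\lambda^j))$, for $j=1,2$, with $s_1>s_2$ and $t_1<t_2$. Define
$$f_1=\max\Bigl(0,\frac{f-s_2}{s_1-s_2}\Bigr),\qquad f_2=\max\Bigl(0,\frac{g-t_1}{t_2-t_1}\Bigr).$$
These functions belong to $\mathcal H$ and satisfy $f_k(\lambda^j)=\mathbf 1[j=k]$. The line through the two vertices supports the polyhedron, so $f_1+f_2\ge1$. We have a $2$-selector, and Lemma 1(a) gives the second alternative with the stated bounds.

Conversely, the second alternative gives a $2$-selector by Lemma 1(b). Both of its functions have minimum $0$, while their sum is at least $1$. They have no common minimizer, so $\mathcal W$ does not collapse. $\square$

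**Proof of Theorem 5.** *Sufficiency.* Let $W_j$ be safe. Grouping the outputs loses nothing under $W_j$, because proportional columns induce the same posterior. Let $U_t$ be the optimal $t$-step value function under $\bar W_j$, extended homogeneously to unnormalized beliefs. It is a maximum of linear functions, and hence sublinear. Let $\sigma$ be a deterministic policy that updates its belief using $\bar W_j$ and acts greedily with respect to these functions.

By (S2), the belief of $\sigma$ is the correct posterior under every $\bar W_i$. We show by induction on $t$ that $\sigma$ earns at least $U_t$ under $\bar W_i$. The case $t=0$ is trivial.

The immediate reward and the ordinary observations have the same law under both sensors. Let $\nu_i^y$ be the unnormalized next belief after the grouped reading $y$ under $\bar W_i$. By (S1), $\nu_j^{y'}=\sum_yG(y,y')\nu_i^y$ for a row-stochastic $G$. Sublinearity gives
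$$\sum_{y'}U_{t-1}(\nu_j^{y'})\le\sum_yU_{t-1}(\nu_i^y).$$
By induction, $\sigma$ earns at least $U_{t-1}$ from each next belief, so the Bellman equation completes the step. Thus $\sigma$ guarantees the optimal value of environment $j$, and $\delta_j$ is least favorable.

*Necessity.* Suppose that $\lambda^*$ is least favorable for every test. We proceed in three steps.

**Step 1: $\lambda^*$ is a Dirac distribution.** Suppose $\lambda^*_j>0$ and $W_j$ is not a garbling of some $W_i$. By Blackwell's theorem, some one-reading decision problem with uniform input has optimal expected scores $v_j>v_i$ under these sensors. Repeat it $L$ times with fresh inputs. Pay $1$ if the average score exceeds $(v_i+v_j)/2$, and $0$ otherwise.

Under $W_i$, each round has conditional expected score at most $v_i$. By the Azuma–Hoeffding inequality, the Bayes value at $\delta_i$ tends to $0$ as $L\to\infty$. Playing optimally for $W_j$ in each round earns at least $\lambda_j^*-o(1)$ under $\lambda^*$. This contradicts the choice of $\lambda^*$.

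All sensors in the support of $\lambda^*$ are therefore equivalent. By assumption, $\lambda^*=\delta_j$ for some $j$.

**Step 2: Rules that are optimal for $\bar W_j$ do at least as well under $\bar W_i$.** Let $\bar Y$ be the set of groups determined by $W_j$. For $y\in\bar Y^L$, write $w_i^y=\bigotimes_t\bar W_i(\cdot,y_t)$. Suppose that vectors $\alpha_y\in\mathbb R^{X^L}$ satisfy
$$\langle\alpha_y,w_j^y\rangle\ge\langle\alpha_a,w_j^y\rangle\qquad\text{for all }a,y\in\bar Y^L. \tag{6}$$
We claim that
$$\sum_y\langle\alpha_y,w_i^y\rangle\ge\sum_y\langle\alpha_y,w_j^y\rangle\qquad\text{for every }i. \tag{7}$$

Add the spherical score [9] $\varepsilon w_j^y/\|w_j^y\|_2$ to each $\alpha_y$. The vectors $w_j^y$ are nonzero and pairwise nonproportional, so by Cauchy–Schwarz, (6) becomes strict for $a\ne y$.

Consider the test that shows $L$ readings of a uniform string $x$, asks for $a\in\bar Y^L$, and pays $\alpha_a(x)$. Each column of $W_j$ is a positive multiple of the column of its group. Under $W_j$, reporting the groups truthfully is therefore strictly optimal after every string of readings. It remains optimal under the prior $(1-s)\delta_j+s\delta_i$ for small $s>0$. Since $\delta_j$ minimizes the Bayes value, (7) holds for the perturbed vectors. Letting $\varepsilon\to0$ proves the claim.

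**Step 3: $W_j$ is safe.** Take $L=1$, and let each $\alpha_y$ be optimal for $w_j^y$ in a given finite set $\Gamma$. Then (7) and Blackwell's theorem give (S1).

Suppose (S2) fails for sensor $i$ and group $y_0$. There is then a vector $c\in\mathbb R^X$ with $\langle c,w_j^{y_0}\rangle=0$ and $\langle c,w_i^{y_0}\rangle\ne0$. Define
$$Y_0=\{y\in\bar Y:\langle c,w_j^y\rangle=0\},\qquad m_0=\sum_{y\in Y_0}|\langle c,w_i^y\rangle|>0,\qquad m_1=\sum_{y\notin Y_0}|\langle c,w_i^y\rangle|.$$

For $y\in\bar Y^L$, put $\alpha_y=\pm c^{\otimes L}$, with the sign chosen as follows.

- If no letter of $y$ lies in $Y_0$, make $\langle\alpha_y,w_j^y\rangle$ positive.
- Otherwise that inner product is zero for both signs, and we make $\langle\alpha_y,w_i^y\rangle$ nonpositive.

These vectors satisfy (6), and the right side of (7) is nonnegative. The left side is at most
$$m_1^L-\bigl((m_0+m_1)^L-m_1^L\bigr),$$
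which is negative for large $L$. This contradicts (7), so (S2) holds. $\square$
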